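# The Price of a Population in Randomized Direct Search with Isotropic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study direct-search methods in $\mathbb R^n$ which, in each iteration, select one known point and draw $\lambda$ isotropic samples around it. Given the history, no point may be selected with probability above $1/\mu$. Step lengths may be adapted arbitrarily. For $\mu/\lambda\to\infty$, $n\ge\ln^2(\mu/\lambda)$ and sufficiently small $\varepsilon$, the best possible expected number of iterations to reduce the distance from the optimum to an $\varepsilon$-fraction is
$$(n-2)\ln(1/\varepsilon)\cdot\left(\frac\mu\lambda+\exp\Big((1+o(1))\frac{(\ln\ln(\mu/\lambda))^2}{2\ln2}\Big)\right).$$
The lower bound holds for every objective function. It is attained on the Euclidean distance function by a method which uses function values to give worse points longer steps. Some such dependence on the selected point is necessary when $\lambda=1$: if step lengths, relative to the distance from the optimum, are fixed before the selection, then the second term in the bracket is $\Omega(\mu/\ln^2\mu)$.

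*Key words:* direct search, evolution strategies, lower bounds, step-length adaptation, branching random walk

## 1. Introduction

Many heuristics for black-box optimization keep a population of candidate solutions and spread their samples over it. This guards against an early commitment to one region, but it costs time, since most samples are drawn around points other than the best. We ask how much of this cost is unavoidable when the sampling is isotropic.

Jägersküpper (2007, Theorem 6) gave a general lower bound. Suppose that each iteration draws $\lambda$ samples around one point, that no point is selected with probability above $1/\mu$, where $\mu=\mathrm{poly}(n)$, and that each step-length update has three possible outcomes. Then, with overwhelming probability, halving the distance from the optimum takes more than $0.69n/\ln(1+6\lambda/\mu)$ iterations. For $\mu\gg\lambda$ this is about $0.115\,n\mu/\lambda$. The proof counts possible trajectories, so the bound weakens when more outcomes are allowed. For $\lambda=1$ the order $n\mu$ is attained (Jägersküpper and Witt, 2005). Other lower bounds apply to comparison-based methods (Teytaud and Gelly, 2006). For a discrete counterpart, the order of the runtime is known (Antipov and Doerr, 2021).

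For a single candidate solution, optimal constants have been characterized as well. The best rate of the (1+1) evolution strategy is attained by the *scale-invariant* rule, which keeps the step size proportional to the distance from the optimum (Jebalia, Auger, and Liardet, 2008). Under this rule, the logarithmic distances in a population form a branching random walk with selection. Brunet and Derrida (1997) predicted that such systems, with $\mu$ particles and a fixed step distribution, miss their limiting speed by order $1/\ln^2\mu$. Bérard and Gouéré (2010) proved this for a class of them. Recently, Lengler and Ravi (2026) determined the speed of the $(\mu+1)$ evolution strategy with a fixed Gaussian fitness increment up to a factor $O(\ln\ln\mu)$.

Here we optimize over all adaptive step lengths. For $\mu/\lambda\to\infty$ and $n\ge\ln^2(\mu/\lambda)$ we obtain the following.

- If $\mu=\mathrm{poly}(n)$, the optimal expected halving time is $(\ln2+o(1))\,n\mu/\lambda$. Thus $0.115$ can be raised to $0.693\ldots$, even for arbitrary adaptation, and in that class no further.
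- For small $\varepsilon$ we also determine the second-order term, as displayed in the abstract (Theorems 5 and 7). This is the main result. For $\lambda=1$ the relative excess over the leading term is $\mu^{-1+o(1)}$, yet it exceeds $(\ln\mu)^C/\mu$ for every constant $C$.
- If relative step lengths are fixed before the point is selected, the relative excess for small $\varepsilon$ is $\Omega(1/\ln^2\mu)$, however they are adapted over time (Theorem 6). So for $\lambda=1$ and large $\mu$ no scale-invariant rule is optimal, and individual step lengths overcome the Brunet–Derrida correction.

Two of our tools are standard for branching systems: a monotone coupling by ranks, and a sum of exponential weights. Both are used by Lengler and Ravi (2026), for instance. Mutating worse points more strongly is also an old idea; see Srinivas and Patnaik (1994) and Oliveto, Lehre, and Neumann (2009). The contribution here is to determine how much it can achieve.

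## 2. The Framework for the Heuristics

Let $n\ge3$, $\mu,\lambda\in\mathbb N$ and $\boldsymbol x^*\in\mathbb R^n$. An *admissible* heuristic starts with a finite list of at least $\mu$ points, each at distance at least $d>0$ from $\boldsymbol x^*$. Entries may coincide. It repeats the following steps.

(i) Choose a distribution on the list which gives each entry probability at most $1/\mu$. Draw the *basis* $\boldsymbol x$ from it.

(ii) Choose relative lengths $\ell_1,\dots,\ell_\lambda\ge0$.

(iii) Append the samples $\boldsymbol x+\ell_j|\boldsymbol x-\boldsymbol x^*|\,\boldsymbol\xi_j$ to the list, where the $\boldsymbol\xi_j$ are fresh independent uniform unit vectors.

The choices may be randomized and may depend on the history, on the objective function $f$, and even on $\boldsymbol x^*$. In (ii) they may also depend on the basis. If the $\ell_j$ are chosen before the basis is drawn, we call the step-length rule *population-wide*. The scale-invariant rule is an example.

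An isotropic vector is a random length times an independent uniform direction. Hence the methods of Jägersküpper (2007) whose selection probabilities, given the history, are at most $p$ are admissible with $\mu=\lfloor1/p\rfloor$.

For $0<\varepsilon<1$, let $T$ be the first iteration which produces a sample within distance $\varepsilon d$ of $\boldsymbol x^*$. Put
$$q:=\lambda/\mu,\qquad H:=\ln(1/q),\qquad \nu:=(n-2)/2,\qquad L:=(n-2)\ln(1/\varepsilon).$$
The *potential* of $\boldsymbol x$ is $(d/|\boldsymbol x-\boldsymbol x^*|)^{n-2}$. Initial potentials are at most $1$, and the goal is a potential of at least $e^L$.

We call $s:=\nu\ell^2$ the *size* of a step of relative length $\ell$. Such a step multiplies the potential by
$$X_s:=(1-2\ell U+\ell^2)^{-\nu},$$
where $U$ is one coordinate of a uniform unit vector.

## 3. Lower Bounds

We begin with a single sample.

**Lemma 1**

(a) *$\mathsf EX_s\le1$, with equality if $\ell<1$. For each $z>0$, $\mathsf E\min\{X_s,z\}$ is non-increasing in $s$. Moreover, $\mathsf P\{X_s\ge e^{-s}\}\ge1/2$.*

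(b) *There is an absolute constant $c>0$ such that, for large $n$, $1\le s\le\sqrt n$ and $0\le x\le4s$,*
$$\mathsf P\{X_s\ge e^x\}\ge c\,s^{-1/2}e^{-(x+s)^2/(4s)}.$$

(c) *For $\ell<1$ and $0<\theta<1$,*
$$\mathsf EX_s^2\le\exp\frac{2s}{(1-\ell)^2},\qquad \mathsf EX_s^\theta\le\exp\Big(-\theta(1-\theta)s\,\frac{1-2/n}{(1+\ell)^2}\Big).$$

PROOF. (a) The function $|\boldsymbol x|^{2-n}$ is superharmonic, and harmonic away from the origin. Its minimum with a constant is superharmonic too. Spherical means of superharmonic functions are non-increasing in the radius (Armitage and Gardiner, 2001, Ch. 3). This gives the first two claims. If $U\ge0$, then $X_s\ge(1+\ell^2)^{-\nu}\ge e^{-s}$.

(b) We have $\ln X_s\ge2\nu\ell U-s$. So it suffices that $\sqrt\nu\,U\ge t_0:=(x+s)/(2\sqrt s)$. The density of $\sqrt\nu\,U$ is $c_n(1-t^2/\nu)^{(n-3)/2}$ with $c_n\to\pi^{-1/2}$. For $t^2\le\nu/2$ this is at least $c_ne^{-t^2-t^4/\nu}$. On $[t_0,t_0+s^{-1/2}]$ we have $t^2\le t_0^2+6$ and $t^4/\nu=O(1)$. Integrate over this interval.

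(c) Start a Brownian motion $\boldsymbol W$ at a unit vector, and let $\tau$ be its exit time from the ball of radius $\ell$ around that vector. Then $\mathsf E\tau=\ell^2/n$, and by symmetry $\boldsymbol W_\tau$ is uniform and independent of $\tau$. By Itô's formula, for $\theta>0$,
$$|\boldsymbol W_t|^{-2\nu\theta}\exp\Big(2\nu^2\theta(1-\theta)\int_0^t|\boldsymbol W_{t'}|^{-2}\,\mathrm dt'\Big)$$
is a non-negative local martingale. Its expectation at time $\tau$ is therefore at most $1$. At that time the integral lies between $\tau/(1+\ell)^2$ and $\tau/(1-\ell)^2$. Use the first bound for $\theta<1$ and the second for $\theta=2$. Independence and Jensen's inequality for $\tau$ give the claims. □

Let $n$ be large, $1\le s_0\le\sqrt n$ and $s\ge s_0$. Parts (a) and (b), the latter with $x=3s_0+1$, yield
$$1-\mathsf E\min\{X_s,e^{3s_0}\}\ \ge\ \mathsf E(X_{s_0}-e^{3s_0})^+\ \ge\ c's_0^{-1/2}e^{-s_0}\tag{1}$$
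for an absolute constant $c'>0$.

A *plus strategy* is an admissible heuristic which draws the basis uniformly from the $\mu$ entries of highest potential. These entries form its *population*.

**Lemma 2** *Every admissible heuristic can be coupled with a plus strategy whose $T$ is no larger. If the former has a population-wide rule, so has the latter.*

PROOF. The extreme points of the set of distributions allowed in (i) are the uniform distributions on $\mu$ entries. Hence we may draw the basis by first drawing a set of $\mu$ entries and then taking its $i$th best element, with $i$ uniform.

The plus strategy simulates the given heuristic and takes its own $i$th best point as the basis. It uses the same relative lengths, and the directions are coupled by a rotation so that the factors $X$ agree. Suppose that its $\mu$ highest potentials dominate those of the simulated list, rank by rank. Then its basis is at least as good as the simulated one, and so is each sample. Thus the domination persists. □

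For the rest of this section we consider plus strategies. Let $A_t$ be the mean potential of the population after $t$ iterations. By Lemma 1(a), $\mathsf EA_t\le(1+q)^t$. Since $T\le t$ implies $A_t\ge e^L/\mu$, Markov's inequality gives a first bound.

**Proposition 3** *Every admissible heuristic satisfies $\mathsf P\{T\le t\}\le\mu\,(1+\lambda/\mu)^t\,\varepsilon^{n-2}$.*

For $\mu=\mathrm{poly}(n)$, halving thus takes more than $0.69n/\ln(1+\lambda/\mu)$ iterations with probability $1-e^{-\Omega(n)}$. To go further, we examine why $\ln A_t$ cannot grow at the full rate $q$.

### Accounting for the Lost Progress

In a given iteration, the *weight* of a point is its potential divided by the mean potential of the population at the start of that iteration. We use the following notation.

- $w_1,\dots,w_\mu$ are the weights in the population, and $M_\theta:=\frac1\mu\sum_iw_i^\theta$. Thus $M_1=1$.
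- $w$ is the weight of the basis.
- $v_1,\dots,v_\lambda$ are the weights of the samples.
- $r_1,\dots,r_\lambda$ are the weights of the points removed, that is, the $\lambda$ smallest of all $\mu+\lambda$ weights.

A bar denotes the average over $j=1,\dots,\lambda$. The iteration multiplies the mean potential by
$$R=1+q(\bar v-\bar r)\ge1,\qquad\text{where}\quad\mathsf E[\ln R\mid\text{history}]\le q .$$

We may assume $\mathsf ET<\infty$. For a quantity $\zeta$ attached to each iteration, let
$$\langle\zeta\rangle:=\mathsf E\Big[\sum_{t=1}^T\zeta_t\Big]\Big/\mathsf ET .$$
Quantities indexed by $j$ are also averaged over $j$, and we then drop the index. The event $\{t\le T\}$ is decided before iteration $t$. So inside $\langle\cdot\rangle$ we may take conditional expectations given the history, or given the history, the basis and the lengths. In particular $\langle w\rangle=1$.

Define
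$$\delta:=1-\langle\ln R\rangle/q,\qquad\beta:=1/(q\,\mathsf ET),\qquad\psi(x):=x-\ln(1+x).$$
Then
$$\delta=\langle w-v\rangle+\langle r\rangle+\langle\psi(R-1)\rangle/q.\tag{2}$$
All three terms are non-negative. They are the losses due to overlong steps, to removal, and to fluctuation.

We have $q(1-\delta)\mathsf ET=\mathsf E\ln(A_T/A_0)\ge L-\ln\mu$, and so $q(1-\delta-\beta)\mathsf ET\ge L-\ln(e\mu)$. Consequently, for $\kappa\ge0$,
$$\delta+\beta\ge\kappa\quad\Longrightarrow\quad\mathsf ET\ge\frac{1+\kappa}q\,\big(L-\ln(e\mu)\big).\tag{3}$$

On $[0,\infty)$ the function $\psi$ is increasing, convex and 1-Lipschitz. Hence $\psi(q\bar v)\le\psi(R-1)+q\bar r$. Jensen's inequality, given the basis and the lengths, yields $\langle\psi(qw)\rangle\le\langle\psi(q\bar v)\rangle+q\langle w-v\rangle$. With (2) we obtain
$$\langle\psi(q\bar v)\rangle\le q\delta,\qquad\langle\psi(qw)\rangle\le q\delta.\tag{4}$$

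The next lemma says that weights which are often produced must also be well represented in the population.

**Lemma 4** *Let $g$ be non-decreasing and $\Lambda$-Lipschitz on $[0,\infty)$ with $g(0)=0$. Let $g^*\ge0$ satisfy $g(x)-g(x/a)\le g^*(x)\ln a$ for all $x\ge0$ and $a\ge1$. Then*
$$\langle g(v)\rangle\le\langle g^*(w)\rangle+2\Lambda(\delta+\beta).$$

PROOF. Let $G:=\frac1\mu\sum_ig(w_i)\in[0,\Lambda]$. Its value in the next iteration is
$$G_{\rm new}=\frac1\mu\sum_ig(w_i/R)+q\,\overline{g(v/R)}-q\,\overline{g(r/R)}.$$
Therefore
$$G_{\rm new}-G\ge-\frac{\ln R}\mu\sum_ig^*(w_i)+q\,\overline{g(v)}-\Lambda\big(q\bar v(1-1/R)+q\bar r/R\big).$$
Since $q\bar v=R-1+q\bar r$, the last bracket equals $(R-1)^2/R+q\bar r$. This is at most $2\psi(R-1)+q\bar r$. Now apply $\langle\cdot\rangle$. The left side telescopes and contributes at most $\Lambda q\beta$. The claim follows from $\mathsf E[\ln R\mid\text{history}]\le q$ and (2). □

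### Arbitrary Step Lengths

The idea is as follows. Say that a point of weight $e^{-h}$ has *depth* $h$. If such points take steps of size much above $h$, their rare successes cause large fluctuations. If they do not, their samples have depth at most about $2h$, and these occupy places in the population. The share $N(h)$ of points of depth below $h$ should thus grow at least like a solution of $N'(h)=N(h/2)$. That growth is about $\exp(\ln^2h/(2\ln2))$, as in the work of Mahler (1940) on binary partitions. Little room then remains for the best points, which again causes fluctuations.

We now give the proof. Let $H$ exceed a sufficiently large absolute constant, let $n\ge H^2$, and put
$$K:=\max\{1,(\delta+\beta)/q\},\qquad N(h):=\langle\mathbf 1\{w>e^{-h}\}\rangle .$$
We claim that
$$\ln K\ge\frac{\ln^2H}{2\ln2}-O(\ln H\ln\ln H).\tag{5}$$
We may assume $\ln K\le\ln^2H$, since otherwise there is nothing to prove.

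*Step 1: large weights are rare.* The ratio $\psi(x)/x$ is increasing, and $\psi(x)\ge x^2/4$ on $[0,1]$. So (4) gives
$$\langle w\mathbf 1\{w>z\}\rangle\le\frac{z\,\langle\psi(qw)\rangle}{\psi(qz)}\le\frac{4K}z\qquad(0<z\le1/q).$$
With $z=16K$ we get $1=\langle w\rangle\le\frac12+16K\,N(1)+\frac14$. Hence
$$N(h)\ge1/(64K)\qquad(h\ge1).\tag{6}$$
Apply Lemma 4 with $g(x)=(x-z)^+$ and $g^*(x)=x\mathbf 1\{x>z\}$, and add $\langle w-v\rangle\le qK$. This gives
$$\langle w-\min\{v,z\}\rangle\le4K/z+3qK\le7K/z\qquad(0<z\le1/q).\tag{7}$$

*Step 2: long steps are rare.* Put $b:=\ln(KH)$. Let $h\ge1$ and $2h+b\le h'\le H/4$. Set $s_0:=h+b\le\sqrt n$ and $z:=e^{3s_0-h}\le1/q$.

Given the basis and the step size $s$, the expectation of $w-\min\{v,z\}$ is
$$w\,\big(1-\mathsf E\min\{X_s,z/w\}\big)\ge0.$$
If $w>e^{-h}$ and $s\ge s_0$, it is at least $c'H^{-1/2}e^{-h-s_0}$ by (1). So (7) and (6) imply
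$$\langle\mathbf 1\{w>e^{-h},\,s\ge s_0\}\rangle\le\frac{7K\sqrt H}{c'}\,e^{-2b}=\frac7{c'KH^{3/2}}\le\frac{N(h)}2 .$$
By the last claim of Lemma 1(a), it follows that
$$\langle\mathbf 1\{v>e^{-2h-b}\}\rangle\ge N(h)/4 .$$

*Step 3: the samples accumulate.* Apply Lemma 4 with $g(x)=\ln^+(xe^{h'})$, $g^*(x)=\mathbf 1\{x>e^{-h'}\}$ and $\Lambda=e^{h'}$. We obtain
$$(h'-2h-b)\,N(h)/4\le N(h')+2Kq^{3/4}\le2N(h'),$$
where the last step uses (6) and $\ln K\le\ln^2H$.

Let $h_k:=b(k+1)2^k$, and let $m$ be the largest index with $h_m\le H/4$. Since $8\le b\le2\ln^2H$, we have $m=\log_2H-O(\ln\ln H)$. Also $h_{k+1}-2h_k-b\ge8\cdot2^k$. Thus $N(h_{k+1})\ge2^kN(h_k)$ for $0\le k<m$, and
$$1\ge N(h_m)\ge2^{m(m-1)/2}/(64K).$$
This proves (5). In particular $K>1$, so that $\delta+\beta=qK$. By (3) we have proved the main lower bound.

**Theorem 5** *There are absolute constants $C,H_0$ such that the following holds. Let $H=\ln(\mu/\lambda)\ge H_0$ and $n\ge H^2$. Then every admissible heuristic, on every function, satisfies*
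$$\mathsf ET\ge\Big(\frac\mu\lambda+K_-\Big)\big(L-\ln(e\mu)\big),\qquad K_-:=\exp\Big(\frac{\ln^2H}{2\ln2}-C\ln H\ln\ln H\Big).$$

### Population-Wide Step Lengths

Now suppose that the rule is population-wide. Here $n\ge3$ and $\lambda$ are arbitrary, and $\mu$ is large. Put $\omega:=1/\ln\mu$ and $\gamma:=\delta+\beta+1/\mu$, and let $1-2\omega\le\theta\le1$. Since $w_i\le\mu$, we have $e^{-2}\le M_\theta\le1$. Distinguishing $x\ge1/\mu$ from $x<1/\mu$, we also have
$$x^\theta\le e^2(x+1/\mu)\qquad(x\ge0).$$

An iteration multiplies the sum of the $\theta$th powers of the potentials in the population by
$$R_\theta=1+q\,\big(\overline{v^\theta}-\overline{r^\theta}\big)/M_\theta\ge1 .$$
We compute $\langle\ln R_\theta\rangle$ in two ways.

First, $R_\theta/R^\theta$ is the ratio of consecutive values of $M_\theta$. Telescoping gives
$$\langle\ln R_\theta\rangle/q=\theta(1-\delta)+O(\beta)=\theta+O(\gamma).$$

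Second, write $v=wX$. Given the history, $X$ is independent of $w$, because the rule is population-wide. Hence $\langle v^\theta/M_\theta\rangle=\langle X^\theta\rangle$, and
$$\langle\ln R_\theta\rangle/q=\langle X^\theta\rangle-\langle r^\theta/M_\theta\rangle-\langle\psi(R_\theta-1)\rangle/q.$$
By (2), $\langle r^\theta/M_\theta\rangle\le e^4\gamma$. Further, $R_\theta-1\le e^4q(\bar v+1/\mu)$, and $\psi(ax)\le a^2\psi(x)$ for $a\ge1$. So (4) gives $\langle\psi(R_\theta-1)\rangle/q\le e^8\gamma$.

Together these show $\langle X^\theta\rangle=\theta+O(\gamma)$. Taking $\theta=1$, $1-\omega$ and $1-2\omega$, we find
$$\langle X(1-X^{-\omega})\rangle=\omega+O(\gamma),\qquad\langle X(1-X^{-\omega})^2\rangle=O(\gamma).$$
As $\langle X\rangle\le1$, the Cauchy–Schwarz inequality yields $\omega=O(\gamma+\sqrt\gamma)$. Hence $\gamma=\Omega(\omega^2)$, and for large $\mu$ also $\delta+\beta=\Omega(\omega^2)$. Now (3) gives the following.

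**Theorem 6** *There are absolute constants $c>0$ and $\mu_0$ such that, for $n\ge3$, $\mu\ge\mu_0$ and every $\lambda$, each admissible heuristic with a population-wide rule satisfies*
$$\mathsf ET\ge\frac\mu\lambda\Big(1+\frac c{\ln^2\mu}\Big)\big(L-\ln(e\mu)\big).$$

## 4. A Matching Heuristic

Let $f(\boldsymbol x)=|\boldsymbol x-\boldsymbol x^*|$, and start with $\mu$ points at distance $d$. As before, $H$ is large and $n\ge H^2$. All $o(\cdot)$ terms refer to $H\to\infty$ and are uniform in the other parameters and in the population. Put
$$\eta:=1/\ln H,\qquad\rho:=2-3\eta,\qquad\theta_k:=\eta\rho^{-k}.$$
In this section, let $m$ be the first index with $\theta_m\le1/H$. Then $\theta_m>1/(2H)$ and $m\le\log_2H+O(1)$. Define
$$a_m:=200H,\qquad a_k:=8a_{k+1}/\theta_k\quad(0\le k<m),$$
$$D:=(8/\eta)^{2/\eta},\qquad K:=Da_0,\qquad B:=1/(qH^2).$$
Then $\sum_ka_k\le2a_0\le K$, and
$$\ln K\le\ln(200HD)+m\ln\frac8\eta+\frac{m^2\ln2}2\le\frac{\ln^2H}{2\ln2}+O(\ln H\ln\ln H).\tag{8}$$
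In particular $K\to\infty$ and $D\le K=q^{-o(1)}$.

The heuristic keeps a population of $\mu$ points and repeats the following steps.

(i) Draw the basis uniformly from the population. Let $w$ be its weight.

(ii) Draw $\lambda$ samples with step size $s:=\min\{H^{3/2},\,(1-\eta)\ln^+(K/w)\}$.

(iii) Reject the samples of weight above $B$. Keep the best $\mu$ among the population and the remaining samples.

Thus points of weight at least $K$ are copied, and all others take a step whose size is slightly below $\ln(K/w)$, up to a cap. The heuristic is admissible, and it needs only $f$-values.

We set $v:=0$ for a rejected sample and $v:=wX_s$ otherwise. Rejected samples then count as removed points of weight $0$, so the formula for $R$ and identity (2) remain valid. No weight in the population ever exceeds $B$, and
$$1\le R\le1+qB=1+H^{-2}.$$
Until the end of the proof, we replace $T$ by its minimum with an arbitrary positive integer, so that $\mathsf ET<\infty$. We write $\mathsf E'$ for the expectation given the history, and set $u:=w/K$ and $P_\theta:=M_\theta/K^\theta$. By Jensen's inequality, $P_\theta\le K^{-\theta}$ for $0<\theta\le1$.

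*Step 1: moments of a sample.* We have $\ell=O(H^{-1/4})=o(\eta)$. So Lemma 1 gives $\mathsf EX_s=1$ and
$$\mathsf EX_s^2\le e^{(2+\eta)s},\qquad\mathsf EX_s^\theta\le e^{-\theta(1-\theta)(1-\eta)s}\quad(0<\theta<1).$$
If $u<1$, the first bound yields $w^2\,\mathsf EX_s^2\le K^2u^\eta$. If $u\ge1$, then $v=w$. Therefore
$$\mathsf E'v^2\le M_2+K^2P_\eta,\qquad\mathsf E'[w-v]\le K^2P_\eta/B=qH^2K^2P_\eta=o(1).\tag{9}$$

Let $\theta_m\le\theta\le\eta$, and consider the expectation of $(v/K)^\theta$ given the basis. There are three cases.

- If $u\ge1$, it is $u^\theta\le u^{\rho\theta}$.
- If $0<s<H^{3/2}$, it is at most $u^{\theta(1+(1-\eta)^3)}\le u^{\rho\theta}$.
- If $s=H^{3/2}$, it is at most $u^\theta e^{-\sqrt H/4}\le\theta u^\theta/8$.

Hence
$$\mathsf E'(v/K)^\theta\le P_{\rho\theta}+\theta P_\theta/8.\tag{10}$$
For $\theta=1/2$, the same three cases give
$$\mathsf E'(v/K)^{1/2}\le P_{0.7}+e^{-H^{3/2}/8}\le2K^{-0.7}.$$
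Thus $\mathsf E'\sqrt v=o(1)$.

*Step 2: every population advances at nearly full speed.* At least $\mu/2\ge\lambda$ members have weight at most $2$. Pair $\lambda$ of them with the samples and take the lighter point of each pair. The points actually removed weigh no more in total, so
$$\bar r\le\overline{\min\{v,2\}}\le\overline{\sqrt{2v}}.$$
Thus $\bar r\le2$ and $\mathsf E'\bar r=o(1)$. With (9) we get $\mathsf E'[R-1]=(1-o(1))q$. Since $R\le1+H^{-2}$, it follows that
$$\mathsf E'[1-R^{-\theta}]\ge0.9\,\theta q\qquad(0<\theta\le2).\tag{11}$$

*Step 3: most members are very light.* Let
$$Z:=\sum_{k=0}^ma_kP_{\theta_k},\qquad Y:=\sum_{k=0}^ma_k\theta_kP_{\theta_k}\ge\frac Z{2H}.$$
The next value of $Z$ satisfies $Z_{\rm new}\le Z-\Delta_-+\Delta_+$, where
$$\Delta_-:=\sum_ka_kP_{\theta_k}(1-R^{-\theta_k}),\qquad\Delta_+:=q\sum_ka_k\overline{(v/K)^{\theta_k}}.$$
We always have $0\le\Delta_-\le Z/H^2$ and $0\le\Delta_+\le qKB^\eta=o(1)$. By (11), $\mathsf E'\Delta_-\ge0.9\,qY$.

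To bound $\mathsf E'\Delta_+$, note that
$$x^{\rho\eta}\le\eta x^\eta/8+Dx\qquad(x\ge0).$$
Indeed, the first term suffices for $x\le1/D$, and the second otherwise. Since $a_0DP_1=1$, this gives $a_0P_{\rho\theta_0}\le Y/8+1$. For $k\ge1$ we have $a_kP_{\rho\theta_k}=a_{k-1}\theta_{k-1}P_{\theta_{k-1}}/8$. So (10) implies
$$\mathsf E'\Delta_+\le q\,(1+3Y/8).$$

Let $\varphi(x):=\min\{1,e^{x-12H}\}$ and $F(z):=\int_{-\infty}^z\varphi(x)\,\mathrm dx$. On the interval $[Z-\Delta_-,Z+\Delta_+]$ we have $\varphi=(1+o(1))\varphi(Z)$. For $Z\le26H$ this holds because the interval has length $o(1)$, and for $Z>26H$ because $\varphi=1$ on it. Consequently
$$\mathsf E'F(Z_{\rm new})-F(Z)\le q\,\varphi(Z)\,(2-Y/2)\le q\,\varphi(Z)\Big(2-\frac Z{4H}\Big).$$
The right side is at most $q^2$ for $Z\le8H$, at most $0$ for $Z\ge8H$, and at most $-qZ/(12H)$ for $Z\ge12H$. We have $F\ge0$, and initially $F(Z)\le K$. Summing over the iterations gives
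$$\langle Z\,\mathbf 1\{Z\ge12H\}\rangle\le12H(q+K\beta).\tag{12}$$

If $Z<12H$, the fraction of members with weight at least $q$ is at most
$$P_{\theta_m}(K/q)^{\theta_m}\le\tfrac{12}{200}\,e^2<\tfrac12 .$$
In that case $\bar r\le q$. Thus (12), together with $P_\eta\le Z/a_0$, yields
$$\langle r\rangle\le3q+2K\beta,\qquad K^2\langle P_\eta\rangle\le DK\langle Z\rangle\le12HDK(2+K\beta).\tag{13}$$

*Step 4: the fluctuations are small.* The next value of $M_2$ is at most $M_2R^{-2}+q\,\overline{v^2}$. By (9) and (11), the expected change of $M_2$ is at most $-0.8\,qM_2+qK^2P_\eta$. Initially $M_2=1$, so
$$0.8\,\langle M_2\rangle\le K^2\langle P_\eta\rangle+\beta.$$
Since $\psi(R-1)\le q^2\,\overline{v^2}/2$, we obtain from (9)
$$\langle\psi(R-1)\rangle/q\le2qK^2\langle P_\eta\rangle+q\beta.$$

Insert this, (9) and (13) into (2). As $qH^3DK=o(1)$, the result is
$$\delta\le30\,qH^3DK+3K\beta.$$
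Finally, $A_0=1$, $A_{T-1}\le e^L$ and $R\le e$. Hence $q(1-\delta)\mathsf ET\le L+1$, and so
$$q\,(1-30\,qH^3DK)\,\mathsf ET\le L+1+3K.$$
It follows that $\mathsf ET\le(1/q+60H^3DK)(L+4K)$. Monotone convergence removes the truncation of $T$. In view of (8), we have proved:

**Theorem 7** *There are absolute constants $C,H_0$ such that the following holds. Let $H=\ln(\mu/\lambda)\ge H_0$ and $n\ge H^2$. On $f(\boldsymbol x)=|\boldsymbol x-\boldsymbol x^*|$, the heuristic above, started with $\mu$ points at distance $d$, satisfies*
$$\mathsf ET\le\Big(\frac\mu\lambda+K_+\Big)(L+K_+),\qquad K_+:=\exp\Big(\frac{\ln^2H}{2\ln2}+C\ln H\ln\ln H\Big).$$

## 5. Discussion and Conclusion

Let $T^*$ be the infimum of $\mathsf ET$ over all admissible heuristics and all functions. Since $K_\pm=(\mu/\lambda)^{o(1)}$, Theorems 5 and 7 combine as follows.

**Corollary 8** *Let $\mu/\lambda\to\infty$ and $n\ge\ln^2(\mu/\lambda)$.*

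(a) *If $\mu=\mathrm{poly}(n)$ and $\varepsilon=1/2$, then $T^*=(\ln2+o(1))\,n\mu/\lambda$.*

(b) *If $L\ge(\mu/\lambda)\ln(e\mu)$, then*
$$\frac{T^*}{(n-2)\ln(1/\varepsilon)}=\frac\mu\lambda+\exp\Big((1+o(1))\frac{(\ln\ln(\mu/\lambda))^2}{2\ln2}\Big).$$

For $\lambda=1$ and $\varepsilon\to0$, the cost per unit of $L$ is therefore $\mu+(\ln\mu)^{(1/2+o(1))\log_2\ln\mu}$ with optimal individual step lengths. With population-wide step lengths it is at least $\mu+\Omega(\mu/\ln^2\mu)$.

Proposition 3 also has the right constant at the other extreme, where $q\to\infty$ and $n\ge\ln^2q$. Run a plus strategy on the distance function from distance $d$, with $s=\ln q-\ln\ln q$. By Lemma 1(b), the number of samples in an iteration with $X_s\ge e^s$ is binomial with mean at least $c\mu\sqrt{\ln q}$. By Chebyshev's inequality it is at least $\mu$ with probability $1-o(1)$. In that case the smallest potential in the population, which never decreases, grows by a factor of at least $e^s$. Hence $\mathsf ET\le(1+o(1))(L/\ln q+1)$. This matches Proposition 3 whenever $L/\ln\lambda\to\infty$.

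The results have some limits. The second-order bounds concern expectations, and they are asymptotic: the threshold $H_0$ in our proofs is far beyond practical population sizes. The heuristic of Section 4 uses function values and chooses its step lengths freely. The lower bounds apply also to comparison-based methods and to step-length updates with three outcomes, but we have not shown that such methods can attain them. The optimal constant for a fixed ratio $\lambda/\mu$ also remains open.
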